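\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf Gradient descent with scaled identity initialization\\
efficiently learns asymmetric positive definite\\
linear transformations without regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study gradient descent on the loss
$\frac12\|\Theta_L\cdots\Theta_1-\Phi\|_F^2$ of a deep linear network
with $d\times d$ layers. Bartlett, Helmbold and Long proved that it
converges efficiently from $\Theta_1=\dots=\Theta_L=I$ if $\Phi$ is
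symmetric positive definite, or if $\|\Phi-I\|_F$ is below a small
constant. For positive definite $\Phi$ that are not symmetric, their
algorithm projects the product and refactors it after every step.
We show that neither operation is needed. If $z^\top\Phi z>\gamma>0$ for
all unit vectors $z$, then plain gradient descent, started from a suitable
multiple of the identity, reaches loss $\epsilon$ in a number of steps
that is polynomial in $d$ and $\|\Phi\|_2/\gamma$, logarithmic in
$1/\epsilon$, and independent of $L$. Started from the identity itself,
it efficiently learns every invertible $\Phi$ with $\|\Phi-I\|_2\le1$.
Here the norm is the operator norm, and the radius $1$ is optimal for
every $d$ and every $L\ge2$. The proof uses a maximum principle for a
continuous family of weighted operator norms of the residual.
\end{abstract}

\section{Introduction}

In a residual network \citep{He16}, a layer whose trainable weights are
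zero computes the identity. The linear model of such a network is a product
$\Theta_L\cdots\Theta_1$ of square matrices that start at the identity.
\citet{HM17} showed that products of near-identity matrices can represent
every matrix with a positive determinant. It is much less clear which of
these matrices gradient descent can find.

\citet{BHL18} gave three positive answers, for the quadratic loss with
isotropic inputs and target $\Phi$. Gradient descent from the identity
converges efficiently if $\|\Phi-I\|_F$ is at most a small constant
(their Theorem~1), and also if $\Phi$ is symmetric positive definite and
$L$ is large enough (their Theorem~2). Their Theorem~3 covers all
\emph{$\gamma$-positive} targets, those with $z^\top\Phi z>\gamma$ for
every unit $z$, but it concerns a different algorithm. That algorithm
starts from $\Theta_i=\gamma^{1/L}I$. After each gradient step, it projects
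the product onto a convex set and replaces all the layers by a balanced
factorization of the result.

Symmetry matters in their Theorem~2 because it makes all the iterates
commute, so that training splits into $d$ scalar problems. We remove this
assumption while keeping the plain gradient update.

We first prove that gradient descent from the identity efficiently learns
every invertible $\Phi$ with $\|\Phi-I\|_2\le1$
(Section~\ref{s:ball}). Such a target may be non-normal and arbitrarily
ill-conditioned, and its initial loss may be as large as $d/2$.

We then deduce that gradient descent efficiently learns every
$\gamma$-positive target from $\Theta_i=\beta^{1/L}I$, where
$\beta\ge\|\Phi\|_2^2/(2\gamma)$ (Section~\ref{s:positive}). This is the
whole class treated by Theorem~3 of \citet{BHL18}, with no projection and
no balancing. The initial layers are within $O(|\ln\beta|/L)$ of the
identity when $L$ is large. Equivalently, one may divide the responses by
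$\beta$ and start exactly at the identity.

Both results hold for all $d$ and all $L\ge2$, with iteration bounds that
do not depend on $L$. The radius $1$ cannot be increased
(Section~\ref{s:failure}). There are two limitations. Our polynomials have
high degree, so for symmetric targets the earlier rates are better. We
also do not determine whether the unscaled identity works for every
$\gamma$-positive target outside the unit ball around $I$.

{\bf Related work.}
The closest later result is that of \citet{ACGH19}, who proved linear
convergence from nearly balanced layers under the \emph{deficiency margin}
condition $\|\Theta_L\cdots\Theta_1-\Phi\|_F<\sigma_{\min}(\Phi)$.
For identity initialization this covers $\|\Phi-I\|_F<1/2$. At any multiple
of the identity, their condition forces the condition number of $\Phi$ to be
less than $3$. It also excludes a rotation by an angle $\alpha$ in each of
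$d/2$ orthogonal planes, unless $|\sin\alpha|<1/\sqrt d$. Our second theorem
covers all condition numbers and all acute angles. \citet{NS18} and
\citet{CGMR24} refined the analysis of identity and scaled identity
initialization for symmetric targets. For $L=2$, balanced gradient flow can
be solved explicitly \citep{F98}.

Other guarantees change the network or the kind of initialization.
\citet{WWM19} learn arbitrary targets by starting the last layer at zero,
and \citet{MVM23} derive rates from imbalance between the layers. Equal
multiples of the identity have no imbalance. \citet{DH19} and \citet{HXP20}
use wide random layers, and \citet{ZLG20} use suitable fixed input and output
maps. \citet{Luo25} treat four randomly initialized layers, with a balancing
penalty and a target whose singular values are equal. \citet{ZP26} prove
convergence for deep linear residual networks with two-layer blocks,
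assuming that the blocks stay bounded during training. \citet{S19} showed
that convergence can take time exponential in $L$ for a negative scalar
target.

We begin our analysis with gradient flow, using the conservation law and the
equation for the product found by \citet{ACH18}. We show that an explicit
decreasing function of time stays above the operator norm of the residual
and below the least singular value of the product. The obstacle is that the
linear operator driving the residual, although it always reduces the
Frobenius norm, need not reduce the operator norm. The harmful terms come
from directions in which the product is large, and those directions are
learned fastest. To exploit this, we control the residual weighted by every
nonnegative power of the singular values, all at once. This is the main new
step.

To pass to gradient descent we follow \citet{EC21}, who used the least
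Hessian eigenvalue along the flow to control the discretization error. Our
weighted estimates give the eigenvalue bound that this requires. The last
phase is a standard local argument, based on the gradient lower bound of
\citet{HM17}.

\section{Preliminaries}

\subsection{Setting}

Let $L\ge2$ and $\Theta=(\Theta_1,\dots,\Theta_L)$, with
$\Theta_i\in\R^{d\times d}$. Write $\Theta_{i:j}=\Theta_j\cdots\Theta_i$,
an empty product being $I$. If the inputs have identity second moment and
$\Phi$ is the least squares matrix, the excess quadratic loss and its
gradient are
\[
\ell(\Theta)=\tfrac12\|\Theta_{1:L}-\Phi\|_F^2,\qquad
\nabla_{\Theta_i}\ell=\Theta_{i+1:L}^\top(\Theta_{1:L}-\Phi)\Theta_{1:i-1}^\top .
\]
Gradient descent with step size $\eta>0$ is the iteration
\begin{equation}\label{e:gd}
\Theta^{(t+1)}=\Theta^{(t)}-\eta\nabla\ell(\Theta^{(t)}),
\end{equation}
and we abbreviate $\ell(\Theta^{(t)})$ to $\ell(t)$.

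\begin{definition}[\citealt{BHL18}]
Let $\gamma>0$. We call $\Phi\in\R^{d\times d}$ \emph{$\gamma$-positive} when
$z^\top\Phi z>\gamma$ for every unit vector $z$. Symmetry is not required.
\end{definition}

\subsection{Tools and background}

The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.
The Euclidean norm of a vector, or of a tuple of matrices, is $\|\cdot\|$.
We use two classical facts. The first is a form of the Heinz inequality
\citep[see][Chapter~IX]{B97}. It follows from the three-lines theorem
applied to $\zeta\mapsto A^\zeta ZB^{1-\zeta}$.

\begin{lemma}\label{l:heinz}
If $A,B$ are symmetric positive definite and $\theta\in[0,1]$, then for all $Z$,
\[
\|A^\theta ZB^{1-\theta}\|_2\le\|AZ\|_2^{\theta}\,\|ZB\|_2^{1-\theta}.
\]
\end{lemma}

\begin{lemma}[\citealt{D67}]\label{l:danskin}
Let $f(u,k)$ and $\partial_uf(u,k)$ be jointly continuous, where $u$ ranges
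over an interval and $k$ over a compact set. Then $\max_kf(u,k)$ is
continuous in $u$. Its right derivative exists and equals the largest value
of $\partial_uf(u,k)$ over the maximizers $k$.
\end{lemma}

Sums over layers will appear as averages over a grid in $[0,1]$:
\[
\Avg_s f(s)=\frac1L\sum_{i=0}^{L-1}f\Big(\frac{i}{L-1}\Big).
\]
This average is unchanged by $s\mapsto1-s$. The next lemma makes our
estimates uniform in $L$.

\begin{lemma}\label{l:avg}
(a) If $f$ is convex, then $\Avg_sf(s)\ge\int_0^1f$.
(b) $\Avg_s s(1-s)^2\le1/12$.
(c) For integers $k\ge2$, $\Avg_s s^{k-1}(1-s)\le\frac1k\Avg_s s^k$.
\end{lemma}

\begin{proof}
The average is a convex combination of $(f(0)+f(1))/2$ and the trapezoid
rule with $L-1$ intervals. Both are at least $\int_0^1 f$, which gives (a).
By symmetry and (a),
$\Avg_s s(1-s)^2=\frac12\Avg_s s(1-s)\le\frac1{12}$.
For (c), with $J=L-1$,
\[
\sum_{i=0}^Ji^{k-1}(J-i)=\sum_{j=1}^J\sum_{i<j}i^{k-1}\le\sum_{j=1}^J\frac{j^k}{k}.
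\qedhere
\]
\end{proof}

\emph{Gradient flow} is the solution $\Theta(\tau)$ of
$d\Theta/d\tau=-\nabla\ell(\Theta)$ with $\Theta(0)=(I,\dots,I)$. It exists
for all $\tau\ge0$, since
$\|\Theta(\tau)-\Theta(0)\|^2\le\tau\,\ell(\Theta(0))$.

\begin{lemma}[\citealt{ACH18}]\label{l:balanced}
Along the flow, $\Theta_{i+1}^\top\Theta_{i+1}=\Theta_i\Theta_i^\top$ for all
$i<L$. Hence, whenever $\Theta_L$ is invertible, there are orthogonal
$O_0,\dots,O_L$ such that the matrices $O_i^\top\Theta_iO_{i-1}$ are all equal
to one positive diagonal matrix.
\end{lemma}

\begin{proof}
The two sides agree at $\tau=0$ and have equal derivatives. Take a singular
value decomposition $\Theta_1=O_1\Sigma O_0^\top$, and define
$O_{i+1}=\Theta_{i+1}O_i\Sigma^{-1}$, which is orthogonal by induction.
\end{proof}

\section{Targets within unit distance of the identity}\label{s:ball}

\subsection{Procedure and upper bound}

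Run (\ref{e:gd}) from $\Theta^{(0)}=(I,\dots,I)$.

\begin{theorem}\label{t:ball}
There are absolute constants $c_1,c_2>0$ with the following property.
Let $L\ge2$, $\|\Phi-I\|_2\le1$ and $0<\sigma\le\sigma_{\min}(\Phi)$. If
$\eta\le c_1\sigma^{34}/(Ld^9)$ and $\epsilon\in(0,1)$, then
$\ell(t)\le\epsilon$ for all
\[
t\ge\frac{c_2}{\eta L}\left(\frac{d}{\sigma^4}+\frac1{\sigma^2}\ln\frac1\epsilon\right).
\]
\end{theorem}

With the largest permitted step size, the bound is
$\poly(d,1/\sigma)\ln(e/\epsilon)$ for every depth.

\subsection{Proof of Theorem~\ref{t:ball}}

Throughout this section $\|\Phi-I\|_2\le1$. Define
\[
\mu(\tau)=\big(1+2(L-1)\tau\big)^{-L/(2L-2)},\qquad\text{so that}\qquad
\frac{d\mu}{d\tau}=-L\mu^{3-2/L}.
\]
For the target $\Phi=0$, the flow would have product $\mu(\tau)I$. We
measure the actual flow in units of $\mu$:
\[
T_i=\mu^{-1/L}\Theta_i,\qquad W=T_{1:L},\qquad
E=\mu^{-1}(\Theta_{1:L}-\Phi),\qquad u=\ln(1/\mu).
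\]
Then $du/d\tau=L\mu^{2-2/L}$. With a prime denoting $d/du$,
\[
T_i'=\tfrac1L\big(T_i-T_{i+1:L}^\top E\,T_{1:i-1}^\top\big).
\]
While the layers are invertible, Lemma~\ref{l:balanced} gives
$T_i=O_iSO_{i-1}^\top$ with $S$ positive diagonal. Put
\[
P=T_LT_L^\top,\qquad X=P^{(L-1)/2},\qquad
Y=(T_1^\top T_1)^{(L-1)/2},\qquad R=O_LO_0^\top .
\]
Then $W=P^{1/2}XR$ and $XR=RY$, and the product rule gives
\begin{equation}\label{e:flow}
E'=E-\Avg_s X^{2-2s}EY^{2s},\qquad
P'=\tfrac1L\big(2P-EW^\top-WE^\top\big).
\end{equation}

Our bounds on the weighted residuals are expressed through
\[
\lambda(m)=\frac{11+8m}{3},\qquad
n(m)=\exp\int_0^m\ln\lambda(a)\,da\qquad(m\ge0).
\]
The function $n$ is increasing and log-convex, $n(0)=1$, and
$n(m)^{1/m}\to\infty$. By Jensen's inequality,
\begin{equation}\label{e:n}
n(m+a)\le n(m)\big(\lambda(m)+\tfrac43a\big)^a\qquad(a,m\ge0).
\end{equation}
In particular, $n(a)\le5^a$ and $n(1+a)\le5\cdot8^a$ for $a\in[0,1]$.

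\begin{lemma}\label{l:invariant}
At all times the layers are invertible, $X\succeq I$, and
\[
\|X^aEY^b\|_2\le n(a+b)\qquad\text{for all }a,b\ge0 .
\]
In particular,
$\|\Theta_{1:L}(\tau)-\Phi\|_2\le\mu(\tau)\le\sigma_{\min}(\Theta_{1:L}(\tau))$.
\end{lemma}

To prove this, we follow the quantity
\[
r(u)=\sup_{m\ge0}\frac{\max\{\|X^mE\|_2,\ \|EY^m\|_2\}}{n(m)} .
\]
Lemma~\ref{l:heinz} gives
\begin{equation}\label{e:mixed}
\|X^aEY^b\|_2\le r\,n(a+b)\qquad(a,b\ge0).
\end{equation}
Since $n(m)^{1/m}\to\infty$, the supremum may be restricted to a compact range
of $m$, locally uniformly in $u$. Writing each norm as a maximum over pairs
of unit vectors, we see that Lemma~\ref{l:danskin} applies to $r$.

Fix a time at which $X\succeq I$ and $0<r\le1$, and consider any maximizer.
Transposing the layers and reversing their order gives the flow for
$\Phi^\top$, with $E$ transposed and $X,Y$ exchanged. So we may assume that
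\[
r=x^\top X^mEy/n(m)
\]
for some $m\ge0$ and unit vectors $x,y$. The matrix $G=X^mE/(r\,n(m))$ has
operator norm $1$, so $Gy=x$ and $G^\top x=y$. We record three consequences:
\begin{align}
\|X^aGY^b\|_2&\le n(m+a+b)/n(m)&&(a,b\ge0),\label{e:G}\\
\|X^ax\|&\le n(m+a)/n(m)&&(a\ge-m),\label{e:x}\\
x^\top(\ln X)x&=\ln\lambda(m)&&(\text{if }m>0).\label{e:log}
\end{align}
The first is (\ref{e:mixed}). The second holds because
$X^ax=X^{m+a}Ey/(r\,n(m))$. The third says that the derivative of
$x^\top X^mEy/n(m)$ with respect to $m$ vanishes.

With $m,x,y$ held fixed, (\ref{e:flow}) gives
\begin{equation}\label{e:derivative}
\frac{d}{du}\,\frac{x^\top X^mEy}{n(m)}=r\,(1+\omega-D),
\end{equation}
where
\[
\omega=x^\top(X^m)'X^{-m}x,\qquad D=\Avg_s\,x^\top X^{2-2s}GY^{2s}y .
\]
The term $\omega$ comes from the motion of the weight $X^m$, and $D$ from the
decay of the residual. The next two lemmas, proved in
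Appendices~\ref{a:weight} and~\ref{a:decay}, show that the decay is at least
as large as the other two terms together.

\begin{lemma}\label{l:weight}
At such a maximizer, $\omega\le20m/3$.
\end{lemma}

\begin{lemma}\label{l:decay}
At such a maximizer, $D\ge1+20m/3$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:invariant}]
By (\ref{e:derivative}) and Lemmas~\ref{l:danskin}, \ref{l:weight}
and~\ref{l:decay}, the right derivative of $r$ is nonpositive whenever
$X\succeq I$ and $r\le1$. (If $r=0$, then $E$ is zero and remains so.)

Suppose first that $\|\Phi-I\|_2<1$. Initially $X=I$ and
$r(0)=\|\Phi-I\|_2<1$. Let $u_*$ be the supremum of those $u$ for which
$X\succeq I$ and $r\le r(0)$ on all of $[0,u]$, and suppose that
$u_*<\infty$. Both properties hold at $u_*$ by continuity. If $Pz=z$ for a unit
vector $z$ at that time, then $\|W^\top z\|=1$, and (\ref{e:flow}) gives
\[
z^\top P'z\ge\tfrac2L(1-\|E\|_2)>0 .
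\]
So the least eigenvalue of $P$ either exceeds $1$ or, by
Lemma~\ref{l:danskin}, has a positive right derivative. Thus $X\succeq I$ and
$r<1$ on an interval to the right of $u_*$. On this interval $r$ is
continuous with nonpositive right derivative, hence nonincreasing. This
contradicts the choice of $u_*$. Therefore $u_*=\infty$, and
(\ref{e:mixed}) gives the claim.

If $\|\Phi-I\|_2=1$, apply this to the targets $I+\theta(\Phi-I)$ and let
$\theta\uparrow1$. At each fixed time the flow depends continuously on the
target, so the inequalities pass to the limit.
\end{proof}

We now turn to discrete steps. The weighted bounds imply that negative
curvature along the flow fades as $\mu$ decreases. The proof is in
Appendix~\ref{a:hessian}.

\begin{lemma}\label{l:hessian}
For all $\tau\ge0$, the least eigenvalue of $\nabla^2\ell(\Theta(\tau))$ is at
least $-13L\mu(\tau)^{2-2/L}$.
\end{lemma}

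We also need upper bounds on the derivatives of $\ell$, measured as
multilinear forms.

\begin{lemma}\label{l:smooth}
On the ball of radius $1/\sqrt L$ around any point of the flow, the map
$\Theta\mapsto\Theta_{1:L}$ is $9\sqrt L$-Lipschitz in the Frobenius norm, and
\[
\|\nabla\ell\|\le9\sqrt{2L\ell},\qquad\|\nabla^2\ell\|\le180L,\qquad
\|\nabla^3\ell\|\le342L^{3/2}.
\]
\end{lemma}

\begin{proof}
On the flow $\|\Theta_{1:L}\|_2\le\|\Phi\|_2+\mu\le3$, so each layer has norm
at most $3^{1/L}$. Any perturbation $\delta$ satisfies
$\sum_i\|\delta_i\|_F\le\sqrt L\|\delta\|$. Hence, on the ball, the product
of the operator norms of any set of layers is at most $3e<9$, and
$\|\Theta_{1:L}-\Phi\|_2\le11$. The $k$th derivative of the product in unit
directions therefore has Frobenius norm at most $9L^{k/2}$. For $k\ge2$ the
same bound holds in the nuclear norm, because each term contains two factors
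that are measured in the Frobenius norm. The product rule now gives the
constants $9$, $81+11\cdot9$ and $3\cdot81+11\cdot9$.
\end{proof}

\begin{lemma}\label{l:track}
Let $0<\nu<1$ and $\eta\le10^{-7}\nu^{17}/(L\sqrt d)$. Let $K$ be the least
integer with $\mu(K\eta)\le\nu$. Then
\[
K\le\frac{2}{\eta L\nu^2},\qquad
\|\Theta^{(K)}-\Theta(K\eta)\|\le\frac{\nu^2}{342\sqrt L},\qquad
\sqrt{2\ell(K)}\le2\sqrt d\,\nu .
\]
\end{lemma}

\begin{proof}
If $\mu(\tau)>\nu$, then $L\tau\le2(L-1)\tau\le\nu^{-2}$. Hence
$K\eta L\le\nu^{-2}+\eta L\le2\nu^{-2}$.

Let $\xi_t=\|\Theta^{(t)}-\Theta(t\eta)\|$, so $\xi_0=0$. On the flow
$2\ell\le d$, and therefore
$\|d^2\Theta/d\tau^2\|\le1620L^{3/2}\sqrt d$. Suppose that
$\xi_t\le\nu^2/(342\sqrt L)$. Expand $\nabla\ell$ around $\Theta(t\eta)$, and
use $180\eta L\le1$ with Lemmas~\ref{l:hessian} and~\ref{l:smooth}. This gives
\begin{align*}
\xi_{t+1}&\le\|I-\eta\nabla^2\ell(\Theta(t\eta))\|_2\,\xi_t
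 +171\eta L^{3/2}\xi_t^2+810\eta^2L^{3/2}\sqrt d\\
&\le\big(1+13\eta L\mu(t\eta)^{2-2/L}+\tfrac12\eta L\nu^2\big)\xi_t
 +810\eta^2L^{3/2}\sqrt d .
\end{align*}
Since $\mu$ decreases and $du/d\tau=L\mu^{2-2/L}$,
\[
\sum_{t<K}\eta L\mu(t\eta)^{2-2/L}\le\eta L+\ln(1/\nu).
\]
So the product over $t<K$ of the factors multiplying $\xi_t$ is at most
$e^2\nu^{-13}$. By induction, for all $t\le K$,
\[
\xi_t\le e^2\nu^{-13}K\cdot810\eta^2L^{3/2}\sqrt d
\le12000\,\nu^{-15}\eta\sqrt{Ld}\le\frac{\nu^2}{342\sqrt L}.
\]
Finally, Lemmas~\ref{l:invariant} and~\ref{l:smooth} give
$\sqrt{2\ell(K)}\le\sqrt d\,\nu+9\sqrt L\,\xi_K\le2\sqrt d\,\nu$.
\end{proof}

We can now finish the proof of the theorem. Note that $\sigma\le2$. Take
$\nu=\sigma^2/(128\sqrt d)$ and $c_1=10^{-7}\cdot128^{-17}$, so that
Lemma~\ref{l:track} applies. At the point $\Theta(K\eta)$ the product has least
singular value at least $\sigma-\nu\ge\sigma/2$. By Lemma~\ref{l:balanced},
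each layer there has least singular value at least $(\sigma/2)^{1/L}$.

Let $\cB$ be the closed ball of radius $\sigma/(4\sqrt L)$ around
$\Theta(K\eta)$. For $\Theta=\Theta(K\eta)+\delta\in\cB$ and every $i$,
\[
\prod_{j\ne i}\sigma_{\min}(\Theta_j)\ge
\frac\sigma2\Big(1-\frac2\sigma\sum_j\|\delta_j\|_F\Big)\ge\frac\sigma4 .
\]
The formula for the gradient then gives
$\|\nabla\ell\|^2\ge L\sigma^2\ell/8$ on $\cB$.

Suppose that $\Theta^{(t)}\in\cB$ and $\ell(t)\le\ell(K)$. The next step has
length at most $9\eta\sqrt{2L\ell(K)}\le1/(2\sqrt L)$, so it stays in the ball
of Lemma~\ref{l:smooth}. Since $180\eta L\le1$,
\begin{equation}\label{e:linear}
\ell(t+1)\le\ell(t)-\frac\eta2\|\nabla\ell(\Theta^{(t)})\|^2
\le\Big(1-\frac{\eta L\sigma^2}{16}\Big)\ell(t).
\end{equation}
The first inequality and the lower bound on the gradient also give
\[
\|\Theta^{(t+1)}-\Theta^{(t)}\|\le
\frac{8}{\sigma\sqrt L}\Big(\sqrt{2\ell(t)}-\sqrt{2\ell(t+1)}\Big).
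\]
These bounds telescope to at most
$16\sqrt d\,\nu/(\sigma\sqrt L)=\sigma/(8\sqrt L)$, which is half the radius of
$\cB$. The iterate $\Theta^{(K)}$ lies within half the radius of the center.
By induction, all later iterates lie in $\cB$ and satisfy (\ref{e:linear}).
Since $\ell(K)\le1$ and $K\le2^{15}d/(\eta L\sigma^4)$, the theorem follows.
\qed

\medskip
Lemma~\ref{l:track} does not require $\Phi$ to be invertible. With
$\nu=\sqrt{\epsilon/(2d)}$, it shows that gradient descent reaches loss
$\epsilon$ in $\poly(d,1/\epsilon)$ steps for \emph{every} target with
$\|\Phi-I\|_2\le1$, using a step size that depends only on $d$, $L$ and
$\epsilon$.

\section{Asymmetric positive definite targets}\label{s:positive}

\subsection{Procedure and upper bound}

Choose $\beta>0$, set $\Theta_i^{(0)}=\beta^{1/L}I$ for every $i$, and run
(\ref{e:gd}).

\begin{theorem}\label{t:positive}
Let $L\ge2$, let $\Phi$ be $\gamma$-positive, and let
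$\beta\ge\|\Phi\|_2^2/(2\gamma)$. Put $\kappa=\beta/\gamma$ and
$\tilde\eta=\eta\beta^{2-2/L}$, and let $c_1,c_2$ be as in
Theorem~\ref{t:ball}. If $\tilde\eta\le c_1/(Ld^9\kappa^{34})$ and
$0<\epsilon<\beta^2$, then $\ell(t)\le\epsilon$ for all
\[
t\ge\frac{c_2}{\tilde\eta L}\left(d\kappa^4+\kappa^2\ln\frac{\beta^2}{\epsilon}\right).
\]
In particular, for $\beta=\|\Phi\|_2^2/(2\gamma)$ and the largest permitted
step size, $\poly(d,\|\Phi\|_2/\gamma)\ln(e\beta^2/\epsilon)$ iterations
suffice, whatever the depth.
\end{theorem}

\subsection{Proof of Theorem~\ref{t:positive}}

Let $\tilde\Phi=\Phi/\beta$. For every unit vector $z$,
\[
\|\tilde\Phi z-z\|^2=1-\frac{2z^\top\Phi z}{\beta}+\frac{\|\Phi z\|^2}{\beta^2}\le1,
\qquad
\|\tilde\Phi z\|\ge z^\top\tilde\Phi z\ge\frac1\kappa .
\]
Thus $\|\tilde\Phi-I\|_2\le1$ and $\sigma_{\min}(\tilde\Phi)\ge1/\kappa$.
The matrices $\beta^{-1/L}\Theta_i^{(t)}$ are the iterates of gradient descent
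from the identity, for the target $\tilde\Phi$ and the step size $\tilde\eta$.
Their loss is $\ell(t)/\beta^2$. Apply Theorem~\ref{t:ball} with
$\sigma=1/\kappa$ and accuracy $\epsilon/\beta^2$.
\qed

\section{Failure}\label{s:failure}

The radius in Theorem~\ref{t:ball} is optimal. The example is due to
\citet[Section~6]{BHL18}. We include the short argument in a form that covers
both parities of $L$.

\begin{theorem}
Let $d\ge1$, $L\ge2$ and $\delta>0$. The target
$\Phi=\diag(-\delta,1,\dots,1)$ is invertible and has
$\|\Phi-I\|_2=1+\delta$. For every $\eta\le1/(1+\delta)$, gradient descent
from the identity has $\ell(t)\ge\delta^2/2$ for all $t$.
\end{theorem}

\begin{proof}
Every layer equals $\diag(\theta_t,1,\dots,1)$, where $\theta_0=1$ and
$\theta_{t+1}=\theta_t\big(1-\eta\theta_t^{L-2}(\theta_t^L+\delta)\big)$.
By induction $\theta_t\in[0,1]$, so
$\ell(t)=(\theta_t^L+\delta)^2/2\ge\delta^2/2$.
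\end{proof}

For $d\ge2$ the same argument applies to
$\diag(-\delta,-\delta,1,\dots,1)$. So the radius remains optimal among
targets with a positive determinant.

\appendix

\section{Proof of Lemma~\ref{l:weight}}\label{a:weight}

Let $M_\zeta=P^{1/2}(P+\zeta I)^{-1}$ and
$\cT[Z]=\int_0^\infty M_\zeta ZM_\zeta\,d\zeta$. Since
$\int_0^\infty M_\zeta^2\,d\zeta=I$, the Cauchy--Schwarz inequality gives
$\|\cT[Z]\|_2\le\|Z\|_2$. The map $\cT$ commutes with left and right
multiplication by functions of $P$.

The integral formula for the derivative of the logarithm reads
$(\ln P)'=P^{-1/2}\cT[P']P^{-1/2}$. Using (\ref{e:flow}) and $W=P^{1/2}XR$,
we get
\[
(\ln X)'=\frac{L-1}{L}\Big(I-\tfrac12P^{-1/2}\cT[ER^\top X]
-\tfrac12\cT[XRE^\top]P^{-1/2}\Big).
\]
By Duhamel's formula, $(X^m)'X^{-m}=\int_0^mX^a(\ln X)'X^{-a}\,da$. Therefore
\begin{equation}\label{e:omega}
\omega\le m+\frac12\int_0^m\big(|p_1(a)|+|p_2(a)|\big)\,da,
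\end{equation}
where
\[
p_1(a)=x^\top P^{-1/2}\cT[X^aER^\top]X^{1-a}x,\qquad
p_2(a)=x^\top\cT[X^{1+a}RE^\top]P^{-1/2}X^{-a}x .
\]
Recall that $r\le1$, that $\|P^{-1/2}\|_2\le1$, and that $X^bR=RY^b$ for all $b$.

If $a\le1$, move $X^{1-a}$ inside $\cT$. Then (\ref{e:mixed}) gives
\[
|p_1(a)|\le\|X^aEY^{1-a}\|_2\le n(1)\le5 .
\]
If $1<a\le m$, then (\ref{e:mixed}) and (\ref{e:x}) give
\[
|p_1(a)|\le\frac{n(a)\,n(m+1-a)}{n(m)}\le n(1)\le5 .
\]
The middle step is log-convexity: $a$ and $m+1-a$ lie in $[1,m]$ and have
sum $1+m$.

Next, (\ref{e:mixed}) and (\ref{e:x}) give $|p_2(a)|\le f(a)$, where
\[
f(a)=\frac{n(1+a)\,n(m-a)}{n(m)} .
\]
This function is log-convex, hence convex. With $m_0=\max\{m-1,0\}$, we have
$f(0)=f(m_0)=n(1)\le5$, while $f(m)\le5+8m/3$ by (\ref{e:n}). So $f\le5$ on
$[0,m_0]$, and $f$ lies below its chord on $[m_0,m]$, an interval of length
at most $1$. Hence $\int_0^mf\le5m+4m/3$. Substituting in (\ref{e:omega}),
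\[
\omega\le m+\tfrac12\big(5m+5m+\tfrac43m\big)=\tfrac{20}3m .
\]
\qed

\section{Proof of Lemma~\ref{l:decay}}\label{a:decay}

For $s\in[0,1]$ write $a=1-s$ and $D_s=x^\top X^{2a}GY^{2s}y$, so that
$D=\Avg_sD_s$. For a scalar $c>0$, put
\[
B=x^\top(X^{2a}-cI)x,\qquad H=y^\top(Y^{2s}-I)y,\qquad
C=x^\top(X^{2a}-cI)\,G\,(Y^{2s}-I)y .
\]
Here $H\ge0$, because $Y=R^\top XR\succeq I$. Since $Gy=x$ and $G^\top x=y$,
\begin{equation}\label{e:split}
D_s=c+B+cH+C .
\end{equation}
We must control the cross term $C$.

\paragraph{The case $m=0$.}
Take $c=1$. By (\ref{e:G}), $\|X^aGY^s\|_2\le n(1)\le5$. So, for $0<s<1$,
\begin{align*}
|C|&\le5\,\|(X^a-X^{-a})x\|\,\|(Y^s-Y^{-s})y\|\\
&\le\frac52\Big(\frac sa\|(X^a-X^{-a})x\|^2+\frac as\|(Y^s-Y^{-s})y\|^2\Big).
\end{align*}
For $s\in\{0,1\}$ we have $C=0$. Define
\[
\varphi_s(w)=e^{sw}-1-5\sum_{k=2,4,\dots}s^{k-1}(1-s)\frac{w^k}{k!}.
\]
For $s>0$ this equals
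$e^{sw}-1-\frac52\cdot\frac{1-s}{s}(e^{sw}+e^{-sw}-2)$. Thus (\ref{e:split})
gives, for every $s\in[0,1]$,
\[
D_s\ge1+x^\top\varphi_{1-s}(2\ln X)\,x+y^\top\varphi_s(2\ln Y)\,y .
\]
Both $\ln X$ and $\ln Y$ are positive semidefinite, so it suffices to show that
$\Avg_s\varphi_s(w)\ge0$ for $w\ge0$. By Lemma~\ref{l:avg}(c), this average is
at least $\Avg_s\psi(sw)$, where
\[
\psi(v)=e^v-1-5\sum_{k=2,4,\dots}\frac{v^k}{k\cdot k!}.
\]
The Taylor coefficients of $\psi$ of order six and higher are nonnegative.
Hence, for $v\ge0$,
\[
\psi(v)\ge v-\frac{3v^2}4+\frac{v^3}6-\frac{v^4}{96}+\frac{v^5}{120}
=v\Big(1-\frac{3v}8\Big)^2+v^3\Big(\frac5{192}-\frac v{96}+\frac{v^2}{120}\Big)\ge0,
\]
as the last quadratic has negative discriminant. Therefore $D\ge1$.

\paragraph{The case $m>0$.}
Write $\lambda=\lambda(m)$, $v=\ln\lambda$ and $\rho=\lambda+4/3$. Since
$1+20m/3=\frac52\lambda-\frac{49}6$, the goal is
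\begin{equation}\label{e:goal}
D\ge\tfrac52\lambda-\tfrac{49}6 .
\end{equation}
Take $c=\lambda^{2a}$, and let $Q=\big((4X^{2a}+2cI)/3\big)^{1/2}$. We use the
scalar inequality
\[
\frac{3(z-1)^2}{4z+2}\le z-1-\ln z\qquad(z>0),
\]
which is familiar from proofs of Pinsker's inequality. It holds because the
right side minus the left vanishes at $1$ and has derivative
$(z-1)^3/(z(2z+1)^2)$. Apply it to the eigenvalues of $X^{2a}/c$. By
(\ref{e:log}) we have $x^\top\ln(X^{2a}/c)\,x=0$, and so
\[
\|Q^{-1}(X^{2a}-cI)x\|^2\le B .
\]
In particular $B\ge0$. Since $Y\succeq I$, we also have
$\|Y^{-s}(Y^{2s}-I)y\|^2\le H$. By (\ref{e:G}) and (\ref{e:n}),
\[
\|QGY^s\|_2^2\le\tfrac43\|X^aGY^s\|_2^2+\tfrac23c\,\|GY^s\|_2^2
\le\tfrac43\rho^2+\tfrac23\lambda^{2a}\rho^{2s}\le2\rho^2 .
\]
These three bounds give $|C|\le\rho\sqrt{2BH}\le cH+\rho^2B/(2c)$. By
(\ref{e:split}),
\begin{equation}\label{e:Ds}
D_s\ge c-\Big(\frac{\rho^2}2-c\Big)\frac Bc .
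\end{equation}

We bound the two factors of the last term separately. By (\ref{e:x}),
(\ref{e:n}), and the inequality $z^a-1\le a(z-1)$ for $z>0$ and $a\in[0,1]$,
\[
0\le\frac Bc\le\Big(1+\frac{4a}{3\lambda}\Big)^{2a}-1
\le\frac{8a^2}{3\lambda}\Big(1+\frac2{3\lambda}\Big).
\]
For the other factor, let $q\in(0,1)$ satisfy
\begin{equation}\label{e:q1}
q(1-\ln q)\ge\frac12\Big(1+\frac4{3\lambda}\Big)^2=\frac{\rho^2}{2\lambda^2}.
\end{equation}
The tangent line bound $e^{-w}\ge q(1-\ln q)-qw$, applied to
$c=\lambda^2e^{-2sv}$, gives
\[
\frac{\rho^2}2-c\le2qv\lambda^2s .
\]
Substituting both bounds in (\ref{e:Ds}),
\[
D_s\ge\lambda^{2-2s}-\frac{16}3\,qv\lambda\Big(1+\frac2{3\lambda}\Big)s(1-s)^2 .
\]
Parts (a) and (b) of Lemma~\ref{l:avg} now give
\[
\frac D\lambda\ge\frac{\sinh v}{v}-\frac49\,qv\Big(1+\frac2{3\lambda}\Big).
\]
So (\ref{e:goal}) follows if, for each $\lambda\ge11/3$, some $q$ satisfies both
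(\ref{e:q1}) and
\begin{equation}\label{e:q2}
F(v):=\frac{\sinh v}v+\frac{49}6e^{-v}-\frac52
\ \ge\ \frac49\,qv\Big(1+\frac2{3\lambda}\Big).
\end{equation}

The function $F$ is convex, since
$\sinh(v)/v=\frac12\int_{-1}^1e^{bv}\,db$. Direct evaluation gives
\[
F(\ln5)=0.6245\ldots,\quad F(\ln6)=0.4889\ldots,\quad
F(\ln8)=0.4143\ldots,\quad F(\ln12)=0.5783\ldots,
\]
and the derivative of $F$ at $\ln 8$ is $0.0222\ldots$. Because
$F(\ln6)>F(\ln8)$, convexity shows that $F$ decreases for $v\le\ln6$. This
gives the lower bounds on $F$ in the first two rows of the table below. The
tangent at $\ln8$ gives those in the last two rows. To bound the right sides
of (\ref{e:q1}) and (\ref{e:q2}), we evaluate $1/\lambda$ at the left endpoint
of the range and $v$ at the right endpoint.

\begin{center}
\begin{tabular}{c|c|cc|cc}
 & & \multicolumn{2}{c|}{inequality (\ref{e:q1})} & \multicolumn{2}{c}{inequality (\ref{e:q2})}\\
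range of $\lambda$ & $q$ & left side $\ge$ & right side $\le$ & left side $\ge$ & right side $\le$\\
\hline
$[11/3,\,5]$ & $2/3$ & $0.936$ & $0.930$ & $0.62$ & $0.564$\\
$[5,\,6]$ & $0.45$ & $0.809$ & $0.803$ & $0.48$ & $0.407$\\
$[6,\,8]$ & $0.38$ & $0.7476$ & $0.7470$ & $0.40$ & $0.391$\\
$[8,\,12]$ & $0.32$ & $0.684$ & $0.681$ & $0.41$ & $0.383$
\end{tabular}
\end{center}

For $\lambda\ge12$, keep $q=0.32$. Then (\ref{e:q1}) still holds, and the right
side of (\ref{e:q2}) is at most $0.16v$. We have $F(\ln12)>0.16\ln12$. By
convexity, the slope of $F$ beyond $\ln12$ is at least
$(F(\ln12)-F(\ln8))/\ln(3/2)>0.4$. So (\ref{e:q2}) holds in this range as well.
\qed

\section{Proof of Lemma~\ref{l:hessian}}\label{a:hessian}

Fix $\tau$. Since $\ell(\Theta)=\frac{\mu^2}{2}\|T_{1:L}-\Phi/\mu\|_F^2$ and
$\Theta=\mu^{1/L}T$, it suffices to show that the Hessian of
$\frac12\|T_{1:L}-\Phi/\mu\|_F^2$ with respect to $T$ is at least $-13L$.

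After the orthogonal changes of coordinates in Lemma~\ref{l:balanced}, we may
assume that every $T_i$ equals $S$. Then $X=Y=S^{L-1}$, and $S\succeq I$ by
Lemma~\ref{l:invariant}. For a direction $\delta=(\delta_1,\dots,\delta_L)$, a
coordinate projection $\Pi$, and any $i,j\in\{1,\dots,L\}$, define
\[
\Delta=\sum_{i=1}^LS^{L-i}\delta_iS^{i-1},\qquad
h_{ij}(\Pi)=\big\langle E,\ S^{L-j}\delta_j\,\Pi S^{j-i-1}\delta_iS^{i-1}\big\rangle,
\]
where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The Hessian
form in the direction $\delta$ is
\[
\|\Delta\|_F^2+2\sum_{i<j}h_{ij}(I).
\]
Put $b=(j-i)/(L-1)\in[-1,1]$. Lemma~\ref{l:invariant} gives
$\|S^{L-j}ES^{i-1}\|_2\le n(1-b)$. Since $S\succeq I$,
\[
|h_{ij}(\Pi)|\le n(1-b)\,\|\Pi X^b\|_2\,\|\delta_i\|_F\|\delta_j\|_F .
\]

Let $\Pi_+$ project onto the coordinates where the diagonal of $X$ is at least
$8$, and let $\Pi_-=I-\Pi_+$. For $i<j$ we have $b>0$ and
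$n(1-b)\,8^b\le5^{1-b}8^b\le8$. For $i\ge j$ we have $b\le0$ and
$n(1+|b|)\,8^{-|b|}\le5$. Thus
\[
|h_{ij}(\Pi_-)|\le8\|\delta_i\|_F\|\delta_j\|_F\quad(i<j),\qquad
|h_{ij}(\Pi_+)|\le5\|\delta_i\|_F\|\delta_j\|_F\quad(i\ge j).
\]
To handle the terms $h_{ij}(\Pi_+)$ with $i<j$, we sum over all pairs:
\[
\sum_{i,j}h_{ij}(\Pi_+)=\langle E,\ \Delta\,\Pi_+S^{-L}\Delta\rangle
\ge-\tfrac18\|\Delta\|_F^2,
\]
because $\|E\|_2\le1$ and $\|\Pi_+S^{-L}\|_2\le1/8$. Writing
\[
\sum_{i<j}h_{ij}(I)=\sum_{i<j}h_{ij}(\Pi_-)+\sum_{i,j}h_{ij}(\Pi_+)-\sum_{i\ge j}h_{ij}(\Pi_+),
\]
we find that the Hessian form is at least
\[
\tfrac34\|\Delta\|_F^2-16\sum_{i<j}\|\delta_i\|_F\|\delta_j\|_F
-10\sum_{i\ge j}\|\delta_i\|_F\|\delta_j\|_F
\ge-\big(8(L-1)+5(L+1)\big)\|\delta\|^2 ,
\]
which is at least $-13L\|\delta\|^2$.
\qed

\end{document}
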